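# MEDIAN EXPEDIENCY AND THE COST OF FORGETTING THE ORDER OF EXPERIENCE

Claude

*Autonomous unpublished manuscript*

Börgers, Morales, and Sarin (2004) study absolutely expedient learning rules, which raise expected payoffs in every nontrivial environment. This paper asks instead that a switch to a better action be more likely than a switch to a worse one. It characterizes this property, median expediency, for any number of actions. Every absolutely expedient rule with symmetric coefficients has it. The paper then shows that being median expedient after every history conflicts with ignoring the order of past observations, as Bayesian learners do. With three or more possible payoffs, the order cannot be ignored within even four consecutive periods. With two payoffs, ignoring it within each of $K$ predetermined epochs of equal length gives optimal worst-case regret of order $T/(K\log T)$ over $T$ periods, for a fixed number of actions and $K\le T^{1/2-\varepsilon}$.

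KEYWORDS: Learning, absolute expediency, median expediency, order independence, regret, entropy.

## 1. INTRODUCTION

A PERSON WHO REPEATS A DECISION in an unchanging world might hold himself to two standards. One is that each new experience should tend to improve his next choice. The other is that it should not matter in which order his experiences arrived, because the order carries no information. This paper measures how far the two can be reconciled.

Börgers, Morales, and Sarin (2004), henceforth BMS, formalize the first standard for a decision maker who observes only his own payoff. A rule is *absolutely expedient* if it raises expected payoffs in every environment in which there is something to learn. BMS consider a single update, which they interpret as the reduced form of a possibly belief-based process. Two questions remain. Can improvement be made likely, and not merely true on average? And can a belief-based learner keep improving after every history?

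To answer the first question, we call a rule *median expedient* if tomorrow's action is more likely to be better than today's than to be worse. Proposition 1 characterizes these rules. They are the modified Cross rules of BMS whose coefficients are symmetric and satisfy one inequality for each division of the actions into two groups. For two actions, median and absolute expediency coincide. For more actions, every absolutely expedient rule with symmetric coefficients is median expedient.

Our main results concern the second question. Posterior beliefs about a fixed environment do not depend on the order of observations. Nor do sample averages or accumulated reinforcements. We study a weaker requirement: time is divided in advance into $K$ epochs, and order is ignored only within each epoch. The decision maker has $n$ actions and must be median expedient after every history. His memory and his calculations are otherwise unrestricted.

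If at least three payoffs are possible, no epoch can last four periods (Proposition 2). If only two are possible, epochs can be long, but learning is slow. In some environment the regret over $T$ periods is at least

$$\frac{T}{96\,nK\,(1+\log(T/K))}$$

(Proposition 4). An example attains this order for fixed $n$ and $K\le T^{1/2-\varepsilon}$ (Proposition 5). Thus a learner who ignores order altogether has regret of order at least $T/\log T$. To approach the usual rate $\sqrt T$ he needs, up to logarithmic factors, $\sqrt T$ epochs. Either standard alone is compatible with regret $O(\sqrt{T\log T})$.

These results apply to absolute expediency when there are two actions, or when coefficients are symmetric. We also treat some asymmetric rules. The regret bound needs symmetry only of the response to a zero payoff. An infinite-horizon version of the impossibility holds whenever zero payoffs are ignored (Proposition 3). We do not settle the remaining asymmetric cases.

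Section 2 sets out the model, and Section 3 characterizes median expediency. Sections 4 and 5 treat three or more payoffs and two payoffs, respectively. Section 6 gives the example, and Section 7 reviews earlier work.

## 2. MODEL

There are $n\ge2$ actions. Payoffs lie in a Borel set $X\subseteq[0,1]$ that contains 0 and 1. An *environment* assigns to each action $i$ a distribution $\mu_i$ on $X$, with mean $\pi_i$. It is *nontrivial* if the means are not all equal. Payoffs are drawn independently over time.

Let $\sigma$ be today's mixed action. A *learning rule* $L$ specifies, measurably in $x$, the probability $L_j(i,x)$ of playing $j$ tomorrow when action $i$ has paid $x$ today. The probability that tomorrow's action is better than today's, minus the probability that it is worse, is

$$m=\sum_{i,j}\operatorname{sgn}(\pi_j-\pi_i)\,\sigma_i\int L_j(i,x)\,d\mu_i(x).$$

Replacing $\operatorname{sgn}(\pi_j-\pi_i)$ by $\pi_j-\pi_i$ gives the expected change in expected payoff, denoted by $g$.

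DEFINITION 1: A rule is *absolutely expedient* if $g>0$ in every nontrivial environment. It is *median expedient* if $m>0$ in every nontrivial environment.

ASSUMPTION 1: *All mixed actions have full support.*

Neither property can hold at a $\sigma$ with $\sigma_j=0$. If all other actions have mean $1/2$, then changing $\pi_j$ from 1 to 0 reverses the signs of $m$ and $g$.

We use Lemma 1 and Propositions 1 and 2 of BMS, whose proofs apply to any of our sets $X$. They show that an absolutely expedient rule has three features. It is *unbiased*: when all means are equal, the expected change in each action's probability is zero. It is *own-positive*: $L_i(i,1)>L_i(i,0)$ for all $i$. Finally, there are coefficients such that

$$L_j(i,x)=\sigma_j(1-A_{ij}-B_{ij}x)\qquad\text{for } j\ne i. \tag{1}$$

A *history* $h$ is a finite sequence of observations $(i,x)$. We write $|h|$ for its length and $+$ for concatenation. A *procedure* assigns a mixed action $\sigma(h)$ to each history with $|h|\le T$. After a history with $|h|<T$, it induces the rule $L(i,x)=\sigma(h+(i,x))$. A procedure is median, or absolutely, expedient if all of these rules are.

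DEFINITION 2: Partition the periods $1,\dots,T$ into $K$ fixed intervals, called *epochs*. A procedure is *order independent within epochs* if $\sigma(h)$ is unchanged when observations from the same epoch are permuted.

If $h_t$ is the random history after $t$ periods, the *regret* is

$$R=\sum_{t=1}^T\Big(\max_i\pi_i-E[\sigma(h_{t-1})\cdot\pi]\Big).$$

Procedures may depend on $T$ and on the epochs. Logarithms are natural.

## 3. MEDIAN EXPEDIENCY

PROPOSITION 1: *A rule is median expedient if and only if it has the form (1), with $A_{ij}=A_{ji}$ and $B_{ij}=B_{ji}$ for all $i\ne j$, and*

$$b(C):=\sum_{i\in C,\ j\notin C}\sigma_i\sigma_jB_{ij}>0$$

*for every nonempty proper set $C$ of actions.*

PROOF: Let

$$\phi_{ij}=\sigma_i\int L_j(i,x)\,d\mu_i-\sigma_j\int L_i(j,x)\,d\mu_j$$

be the net flow from $i$ to $j$. Then $m=\sum_{i<j}\operatorname{sgn}(\pi_j-\pi_i)\phi_{ij}$.

Suppose the rule is median expedient, and take an environment in which all means equal some $p\in(0,1)$. For distinct $u_1,\dots,u_n\in[0,1]$, replace $\mu_i$ by $(1-\epsilon u_i)\mu_i+\epsilon u_i\delta_1$, where $\delta_1$ is the point mass at 1. The new means are ranked like the $u_i$. Letting $\epsilon\downarrow0$ gives

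$$\sum_{i<j}\operatorname{sgn}(u_j-u_i)\phi_{ij}\ge0.$$

Reversing the ranking shows that equality holds. Now compare two rankings that differ only by an exchange of the adjacent actions $i$ and $j$. This gives $\phi_{ij}=0$.

Apply this first to Bernoulli distributions with a common mean $p$. Since $p$ is arbitrary, $\sigma_iL_j(i,x)=\sigma_jL_i(j,x)$ for $x=0,1$. Next let $\mu_i$ be the point mass at $x\in X\cap(0,1)$, and let the other distributions be Bernoulli with mean $x$. This shows that $L_j(i,x)$ is affine in $x$. Hence (1) holds with symmetric coefficients.

For any rule of this form, $\phi_{ij}=\sigma_i\sigma_jB_{ij}(\pi_j-\pi_i)$. Therefore

$$m=\sum_{i<j}\sigma_i\sigma_jB_{ij}|\pi_i-\pi_j|=\int_0^1 b(\{i:\pi_i>r\})\,dr.$$

The stated inequalities are thus sufficient. They are necessary because $\pi$ may be the indicator of $C$. *Q.E.D.*

A median expedient rule is therefore unbiased. It is also own-positive, since $b(\{i\})$ is the slope of $\sigma_iL_i(i,x)$. For a procedure, symmetry of the coefficients reads

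$$\sigma_i(h)\,\sigma_j(h+(i,x))=\sigma_j(h)\,\sigma_i(h+(j,x)). \tag{2}$$

REMARK 1: With symmetric coefficients, $g=\sum_{i<j}\sigma_i\sigma_jB_{ij}(\pi_i-\pi_j)^2$, which equals $b(C)$ at the indicator of $C$. Hence an absolutely expedient rule with symmetric coefficients is median expedient. This covers Cross' rule and Example 2 of BMS. For $n=2$, unbiasedness implies symmetry (BMS, Remark 4), and the two properties coincide.

REMARK 2: For $n=3$ neither property implies the other. Let $\sigma$ be uniform and $A=0$. The symmetric rule with $B_{12}=B_{23}=0.3$ and $B_{13}=-0.2$ is median expedient, but $g<0$ at $\pi=(0,\tfrac12,1)$. The rule with $B_{12}=B_{23}=B_{31}=\tfrac12$ and $B_{21}=B_{32}=B_{13}=0$ has $g=\frac1{36}\sum_{i<j}(\pi_i-\pi_j)^2$, but is not symmetric.

## 4. THREE OR MORE PAYOFFS

Equation (1) makes behavior affine in the most recent payoff. If order is ignored, any payoff of the current epoch could have been the most recent one.

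LEMMA 1: *Suppose $|X|\ge3$, the procedure is order independent within epochs, and all its rules have the form (1). Fix the history before an epoch, and the actions taken so far in it. Then $\sigma(h)$ agrees with a polynomial that is affine in each payoff of the epoch. This polynomial is a mixed action with full support for all payoffs in $[0,1]$. Any polynomial identity of degree at most two in each payoff that holds on $X$ also holds on $[0,1]$.*

PROOF: Moving an observation to the last position shows that $\sigma(h)$ is affine in its payoff. The resulting polynomial is a convex combination of its values at payoffs 0 and 1. The last claim follows, one variable at a time, because a quadratic with three roots is zero. *Q.E.D.*

PROPOSITION 2: *Suppose $|X|\ge3$ and some epoch has at least four periods. Then, for any number of actions, no median expedient procedure is order independent within epochs.*

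The proof is in the Appendix. By Lemma 1, equation (2) equates two products of affine functions, so their factors must match. We deduce that a higher earlier payoff can only lower the entries of a certain matrix of responses, and lowers at least one. On the other hand, probabilities sum to one, and this forces a positively weighted sum of the changes to vanish.

A different argument applies to absolutely expedient rules that, like Cross' rule, do not react to a zero payoff. It allows $B$ to be asymmetric.

PROPOSITION 3: *Suppose $|X|\ge3$, the horizon is infinite, and there is a single epoch. Then no order independent procedure is absolutely expedient and has $A=0$ after every history.*

PROOF: Suppose there is one. Zero payoffs can be deleted from any history. For $s\in\mathbb N^n$, let $F(s)$ be the mixed action after each action $i$ has paid 1 exactly $s_i$ times and nothing else has been observed. Unbiasedness gives

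$$\sum_j\sigma_j(h)\big[\sigma(h+(j,1))-\sigma(h)\big]=0. \tag{3}$$

By Lemma 1, this holds for all payoffs in $[0,1]$.

Fix $u\in\mathbb R^n_+$ and a large integer $r$. Let $h$ contain $r$ observations $(i,u_i/r)$ for each $i$. Then $\sigma(h)=EF(S)$ and $\sigma(h+(j,1))=EF(S+e_j)$, where $e_j$ is the $j$th unit vector and the $S_i$ are independent binomial variables with parameters $r$ and $u_i/r$. As $r\to\infty$, $\sigma(h)$ tends to

$$G(u)=\sum_sF(s)\prod_ie^{-u_i}\frac{u_i^{s_i}}{s_i!},$$

and the bracket in (3) tends to $\partial_jG(u)$. Since $F$ is bounded, $G$ is entire. Thus $\sum_jG_j\,\partial_jG=0$ on $\mathbb C^n$.

It follows that $G$ is constant along solutions of $\dot u=G(u)$. Hence $G(u+\lambda G(u))=G(u)$ for small $\lambda$, and by analyticity for all $\lambda\in\mathbb C$. Let $J$ be the Jacobian of $G$. Differentiating at $u=0$ gives

$$J(\lambda G(0))\,(I+\lambda J(0))=J(0).$$

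If $J(0)v=\kappa v$ with $v\ne0$ and $\kappa\ne0$, then $\lambda=-1/\kappa$ yields $0=\kappa v$. So all eigenvalues of $J(0)$ are zero. But its trace is $\sum_i(F_i(e_i)-F_i(0))$, which is positive by own-positivity. *Q.E.D.*

## 5. TWO PAYOFFS

From now on $X=\{0,1\}$. Order independence is then feasible, and the question is what it costs.

PROPOSITION 4: *Let a procedure be order independent within $K$ epochs. Suppose it is median expedient, or is absolutely expedient with $A$ symmetric after every history. Put*

$$\Delta=\frac1{24\,nK\,(1+\log(T/K))}.$$

*There is an environment in which one action is better than all others by $\Delta$, yet is played with probability at most $3/4$ in every period. In particular, $R\ge\Delta T/4$.*

Both hypotheses imply unbiasedness, own-positivity, and equation (2) for $x=0$. We use no other consequence of them.

To learn quickly, the decision maker must react very differently to success and to failure. We show that he can neither punish failure much nor reward success much. In the next two lemmas, fix an epoch of length $\ell$ and condition on the history before it. Histories and dates are counted from the start of the epoch. Put $\epsilon_t=1/(\ell-t+1)$ for $t=1,\dots,\ell$.

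LEMMA 2: *Under the hypotheses of Proposition 4, if $|h|=t-1$ then $\sigma_i(h+(i,x))\ge\sigma_i(h)-\epsilon_t$ for all $i$ and $x$.*

PROOF: By own-positivity it suffices to consider $x=0$. Let $r=\ell-t+1$. Starting at $h$, let the procedure draw $r+1$ actions while it receives only zero payoffs. The probability of a sequence of actions is a product of $r+1$ factors. Exchanging two adjacent actions preserves the product of their two factors, by (2). It preserves all later factors, by order independence. The draws are therefore exchangeable.

Write $p=\sigma_i(h)$ and $p'=\sigma_i(h+(i,0))$. The number of draws equal to $i$ has variance

$$(r+1)\,p\,[\,1-p+r(p'-p)\,].$$

This is nonnegative, so $p'-p\ge-1/r$. *Q.E.D.*

Let $o_t=(i_t,x_t)$ be the observation in period $t$. Define

$$d_t=\sigma_{i_t}(h_t)-\sigma_{i_t}(h_{t-1})+\epsilon_t.$$

By Lemma 2, $0\le d_t\le2$. Apart from $\epsilon_t$, this is the amount by which an action reinforces itself. Such reinforcement raises the entropy of the tally of observations. A tally has few possible values, so total reinforcement must be small.

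LEMMA 3: *Under the hypotheses of Proposition 4, in every environment $\sum_{t=1}^{\ell}Ed_t\le6n(1+\log\ell)$.*

PROOF: Let $N_t$ record how often each of the $2n$ possible observations has occurred by date $t$. By order independence, $\sigma(h_t)$ is a function of $N_t$. The pairs $(N_{t-1},o_t)$ and $(N_t,o_t)$ determine each other. With $H$ denoting Shannon entropy, it follows that

$$H(N_t)-H(N_{t-1})=H(o_t\mid N_{t-1})-H(o_t\mid N_t).$$

The first term on the right equals $-E\log[\sigma_{i_t}(h_{t-1})\mu_{i_t}(x_t)]$.

To bound the second, note that

$$q(i,x)=\frac{\sigma_i(h_t)+\epsilon_t}{1+n\epsilon_t}\,\mu_i(x)$$

is a probability distribution determined by $N_t$. Gibbs' inequality gives $H(o_t\mid N_t)\le-E\log q(o_t)$. Hence

$$H(N_t)-H(N_{t-1})\ge E\log\Big(1+\frac{d_t}{\sigma_{i_t}(h_{t-1})}\Big)-\log(1+n\epsilon_t)\ge\tfrac12Ed_t-n\epsilon_t,$$

where we used $\log(1+d)\ge d/2$ on $[0,2]$.

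Now sum over $t$. We have $H(N_0)=0$ and $H(N_\ell)\le2n\log(\ell+1)\le2n(1+\log\ell)$. Also $\sum_t\epsilon_t\le1+\log\ell$. The claim follows. *Q.E.D.*

PROOF OF PROPOSITION 4: Choose an action $k$ whose initial probability is at most $1/2$. Let it pay 1 for sure, and let every other action pay 1 with probability $1-\Delta$.

If $k$ also had mean $1-\Delta$, the expected change in $\sigma_k$ would be zero, by unbiasedness. The actual expected change after a history $h$ is therefore

$$\Delta\,\sigma_k(h)\big[\sigma_k(h+(k,1))-\sigma_k(h+(k,0))\big].$$

By Lemma 2, the bracket is at most the value of $d_t$ when $k$ is played. Since $d_t\ge0$ whatever is played, the expected change is at most $\Delta E[d_t\mid h]$.

Let the epochs have lengths $\ell_1,\dots,\ell_K$. By Lemma 3 and the concavity of the logarithm, the probability of playing $k$ in any period is at most

$$\frac12+6n\Delta\sum_{e=1}^K(1+\log\ell_e)\le\frac12+6n\Delta K\Big(1+\log\frac TK\Big)=\frac34.$$

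Each period thus contributes at least $\Delta/4$ to the regret. *Q.E.D.*

REMARK 3: For $K=1$, the time needed to exploit a payoff gap $\Delta$ is exponential in $1/(n\Delta)$ in the worst case. Order independence alone has no such effect. Thompson sampling with independent uniform priors is order independent and has regret $O(\sqrt{nT\log T})$ in every Bernoulli environment (Agrawal and Goyal (2013)).

## 6. AN EXAMPLE

BMS observe that the rule of Roth and Erev (1995) is not absolutely expedient, because it is not affine in payoffs. With two payoffs this objection disappears. Rescaling its propensities at the start of each epoch gives a procedure that matches our bound.

EXAMPLE 1: Let $T\ge2$, let each of the $K$ epochs have at most $\ell=\lceil T/K\rceil$ periods, and put $V=2n^2K\log T$. Begin with the uniform mixed action. Suppose the current epoch began with the mixed action $\tau$, and action $i$ has since paid 1 on $s_i$ occasions. Then play

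$$\sigma_i=\frac{V\tau_i+s_i}{V+\sum_js_j}.$$

This procedure is order independent within epochs. The observation $(i,x)$ moves $\sigma$ to $\sigma+\eta x(e_i-\sigma)$, where $\eta=1/(V+\sum_js_j+1)$. Thus $A_{ij}=0$ and $B_{ij}=\eta$. By Proposition 1 and the formula for $g$ in Remark 1, the procedure is both median and absolutely expedient.

PROPOSITION 5: *If $X=\{0,1\}$, the procedure of Example 1 has, in every environment,*

$$R\le1+\frac{2n\ell}{\log(1+\ell/(V+1))}.$$

PROOF: Let $k$ be a best action. Put $p_t=\sigma_k(h_t)$ and $\rho_t=\pi_k-\sigma(h_t)\cdot\pi$, and let $\eta_t$ be the value of $\eta$ in period $t$. Then

$$E[p_t-p_{t-1}\mid h_{t-1}]=\eta_t\,p_{t-1}\,\rho_{t-1}\ge0. \tag{4}$$

We first show that $p_t$ is unlikely to be small. If $x_t=0$, it does not move. Conditional on $h_{t-1}$ and $x_t=1$, its increment has nonnegative mean and lies in an interval of length $\eta_t$. By Hoeffding's lemma, for $\lambda>0$ the process

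$$\exp\Big(-\lambda p_t-\frac{\lambda^2}8\sum_{u\le t}x_u\eta_u^2\Big)$$

is a supermartingale. Moreover, $\sum_ux_u\eta_u^2\le K\sum_{r\ge1}(V+r)^{-2}\le K/V$. Markov's inequality with $\lambda=2V/(nK)$ gives

$$\Pr\Big(p_t\le\frac1{2n}\Big)\le\exp\Big(-\frac V{2n^2K}\Big)=\frac1T.$$

Put $y_t=\max\{E\rho_{t-1}-1/T,\,0\}$. Since $0\le\rho_{t-1}\le1$, we obtain $E[p_{t-1}\rho_{t-1}]\ge y_t/(2n)$. If $t$ is the $u$th period of its epoch, then $\eta_t\ge w_t:=1/(V+u)$. Summing the expectations of (4) therefore gives $\sum_tw_ty_t\le2n$.

By absolute expediency, $y_t$ is nonincreasing. Within an epoch, $w_t$ is decreasing and has average at least

$$\bar w=\ell^{-1}\log(1+\ell/(V+1)).$$

Chebyshev's sum inequality, applied to each epoch, yields $\bar w\sum_ty_t\le2n$. Finally, $R\le1+\sum_ty_t$. *Q.E.D.*

COROLLARY 1: *Fix $n$ and $\varepsilon\in(0,1/2)$, and let $X=\{0,1\}$. Divide $T$ periods as evenly as possible into $K\le T^{1/2-\varepsilon}$ epochs. Among median expedient procedures that are order independent within epochs, the infimum of worst-case regret is $\Theta(T/(K\log T))$, uniformly in $K$. The same holds among absolutely expedient procedures with symmetric $A$, and hence among all absolutely expedient procedures if $n=2$.*

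PROOF: Combine Propositions 4 and 5, noting that $\ell\le2T/K$ and that $\ell/(V+1)\ge T^{\varepsilon}$ for large $T$. *Q.E.D.*

REMARK 4: For fixed $n$ and $K=\lceil\sqrt{T/\log T}\,\rceil$, Example 1 has regret $O(\sqrt{T\log T})$. So the slowness found in Proposition 4 is not caused by expediency alone either.

## 7. RELATED LITERATURE

Absolute expediency goes back to Lakshmivarahan and Thathachar (1973). BMS, the closest work to ours, derive its connection with the rule of Cross (1973). Oyarzun (2014) completes their characterization by means of a quadratic form. Oyarzun and Sarin (2013) study analogous properties concerning risk. Those criteria are stated in terms of expected changes in the mixed action. Median expediency also depends on which action is abandoned for which, and this is why it implies symmetry.

Beggs (2005) studies the convergence of the Roth–Erev rule, and Mengel and Rivas (2012) axiomatize a class of rules that contains it. BMS show that this one order independent rule fails to be absolutely expedient. Propositions 2 and 3 extend that observation to whole classes of procedures, with no assumption on how the past is summarized. A recent preprint (arXiv:2612.28764) obtains a rigidity result for order-invariant natural-gradient estimation, a different problem from choice among actions.

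Rules that are affine in payoffs also arise in incentive-compatible online learning. Mortazavi, Lin, and Mehta (2024) prove a regret lower bound of order $T^{2/3}$ for one such algorithm against adversarial payoffs. Zimmert and Marinov (2024) show that others attain order $\sqrt T$. Proposition 4 applies to a class of procedures in stationary environments, and for $K=1$ it is nearly linear in $T$.

Epochs differ from the batches of Perchet, Rigollet, Chassang, and Snowberg (2016), within which the learner cannot react to payoffs. In their two-action model, about $\log\log T$ batches suffice for nearly optimal worst-case regret. Our learner must react in every period, and needs about $\sqrt T$ epochs.

Several tools are borrowed. The integral in the proof of Proposition 1 is the standard cut decomposition (Deza and Laurent (1997)). Lemma 2 combines a known criterion for exchangeability (Fortini, Ladelli, and Regazzini (2000)) with the usual covariance bound for finite exchangeable sequences (Aldous (1985)). Lemma 3 adapts the familiar comparison of a Markov chain with a proposed time reversal. The eigenvalue argument in Proposition 3 comes from the theory of quasi-translations (de Bondt (2006)).

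It remains open whether, with three or more actions, an absolutely expedient procedure can escape Proposition 4 through an asymmetric response to failure. It is also open whether Proposition 3 holds without the assumption $A=0$.

## APPENDIX

PROOF OF PROPOSITION 2: Suppose such a procedure exists. Fix the history before the long epoch and omit it from the notation. By Lemma 1, we may let payoffs range over $[0,1]$. Order independence then holds for $|h|\le4$, and (2) holds for $|h|\le3$.

All functions below are rational and continuous in the payoffs. Two such functions that agree on an open set are identical, which we denote by $\equiv$.

Call $\alpha$ the *rate* of a positive affine function $y\mapsto c(1+\alpha y)$. For $|h|\le3$, let $\gamma_{ik}(h)$ be the rate of $y\mapsto\sigma_k(h+(i,y))$. By (2), $\gamma_{ik}=\gamma_{ki}$. By own-positivity, $\gamma_{11}(h)>0$ when all payoffs in $h$ are zero.

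*Step 1: For $|h|\le2$, the difference*

$$D_{ikl}(h,z)=\gamma_{kl}(h+(i,z))-\gamma_{kl}(h)$$

*is symmetric in $i,k,l$. It is zero unless $\gamma_{ik}(h)=\gamma_{il}(h)=\gamma_{kl}(h)$.*

Apply (2) after $h+(i,y)$ and use order independence:

$$\sigma_k(h+(i,y))\,\sigma_l(h+(k,z)+(i,y))=\sigma_l(h+(i,y))\,\sigma_k(h+(l,z)+(i,y)).$$

Each side is a product of two positive affine functions of $y$. Their rates must agree as unordered pairs:

$$\{\gamma_{ik}(h),\ \gamma_{il}(h+(k,z))\}=\{\gamma_{il}(h),\ \gamma_{ik}(h+(l,z))\}.$$

Comparing sums gives $D_{kil}=D_{lik}$. As $D$ is also symmetric in its last two indices, it is fully symmetric. If $\gamma_{ik}(h)\ne\gamma_{il}(h)$, the pairs can agree only if $D_{lik}=0$. Symmetry gives the other cases.

From now on write $\gamma_k=\gamma_{1k}$, $a=(1,x)$, and $a'=(1,x')$, where $x$ and $x'$ are variables.

*Step 2: Let $c$ be empty or a single fixed observation. If $\gamma_k(c+a)\not\equiv\gamma_1(c+a)$, then $\gamma_k(c+a)$ and $\gamma_k(c+a+a')$ equal one and the same constant.*

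Step 1 with indices $1,1,k$ gives $\gamma_k(c+a+a')\equiv\gamma_k(c+a)$. The left side is symmetric in $x,x'$, and the right side does not involve $x'$. Both are therefore constant.

*Step 3: If $c$ is empty or of the form $(l,0)$, then $\gamma_1(c+a)$ is not constant.*

Otherwise, by Step 2, every $\gamma_k(c+a)$ is a constant $\alpha_k$. Then

$$\sigma_k(c+a+a')=v_k(1+\alpha_kx)(1+\alpha_kx')$$

with $v_k>0$. These functions sum to one, so $\sum_kv_k\alpha_k^2=0$. This contradicts $\alpha_1>0$.

Now define $C=\{k:\gamma_k(a)\equiv\gamma_1(a)\}$. Step 1 with indices $1,1,l$ gives

$$\gamma_1(a+(l,z))\equiv\begin{cases}\gamma_1(a)&\text{if }l\notin C,\\ \gamma_l(a+(1,z))&\text{if }l\in C.\end{cases} \tag{5}$$

Call a pair $(k,l)$ *active* if $D_{1kl}(a,z)\not\equiv0$. For $j\in C$, the pair $(j,1)$ is active, because $\gamma_j(a+(1,z))$ is symmetric in $x,z$ whereas $\gamma_j(a)$, by Step 3, is not.

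*Step 4: If $(k,l)$ is active, then $k,l\in C$ and*

$$\gamma_k(a+(l,z))\equiv\gamma_{kl}(a+(1,z))\equiv\gamma_1(a+(1,z)). \tag{6}$$

By Step 1, $\gamma_k(a)\equiv\gamma_l(a)\equiv\gamma_{kl}(a)$. The symmetry of $D$ then gives the first identity in (6). Call the common function $\psi(x,z)$. By order independence, it is symmetric in $x,z$. We claim that

$$\psi(x,z)\equiv\gamma_1(a+(l,z)). \tag{7}$$

Suppose not. Then Step 2 applies with $c=(l,z)$ for all but finitely many $z$. Hence $\psi$ does not depend on $x$. Being symmetric, it is a constant $\alpha$. Step 2 also gives $\gamma_k(a+a'+(l,z))\equiv\alpha$, and by definition $\gamma_{kl}(a+a')\equiv\alpha$. Thus

$$D_{l1k}(a+a',z)=\gamma_{kl}(a+a')-\gamma_{1k}(a+a').$$

By Step 1, the left side vanishes wherever the right side does not. So both vanish, and $\gamma_k(a+a')\equiv\alpha$.

If $k\in C$, then (5) makes $\gamma_1(a+(k,0))$ constant, contrary to Step 3. If $k\notin C$, then Step 2 gives $\gamma_k(a)\equiv\alpha\equiv\psi$, so $(k,l)$ is not active. This proves (7).

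If $l\notin C$, then (5) and (7) give $\psi\equiv\gamma_1(a)$, which is not symmetric in $x,z$. Hence $l\in C$, and so $k\in C$. Now (5) and (7) give $\psi\equiv\gamma_l(a+(1,z))$. Applying (7) to the active pair $(l,1)$ shows that this equals $\gamma_1(a+(1,z))$. This proves (6).

*Step 5: A contradiction.*

Put $h^y=(1,0)+(1,y)$. By order independence we can write

$$\sigma_j(h^y+(1,z))=v_j\,[\,1+p_j(y+z)+q_jyz\,],\qquad v_j>0.$$

Then $\gamma_j(h^y)=(p_j+q_jy)/(1+p_jy)$. For $j\in C$, equation (6) for the pair $(j,1)$ gives $(p_j,q_j)=(p_1,q_1)$. For $j\notin C$, this rate is constant by Step 2, so $q_j=p_j^2\ge0$. Since probabilities sum to one, $\sum_jv_jq_j=0$. Hence $q_1\le0$. Own-positivity gives $p_1>0$ and $r:=\gamma_1((1,0))>0$.

Define

$$\beta_{lk}(y)=\frac{\sigma_k(h^y+(l,1))-\sigma_k(h^y+(l,0))}{\sigma_k(h^y)}.$$

By (2), the matrix $\beta(y)$ is symmetric. Since probabilities sum to one, $\beta(y)\sigma(h^y)=0$. Therefore

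$$\sum_{l,k}\sigma_l(h^0)\,[\beta_{lk}(1)-\beta_{lk}(0)]\,\sigma_k(h^1)=0. \tag{8}$$

If $(k,l)$ is not active, then $\sigma_k(h^y+(l,z))$ and $\sigma_k(h^y)$ have the same rate in $y$. So $\beta_{lk}(1)=\beta_{lk}(0)$.

If $(k,l)$ is active, then $k\in C$, so $\sigma_k(h^y)$ has rate $r$ in $y$. By (6), $\sigma_k(h^y+(l,0))$ has rate $p_1$ in $y$, and $\gamma_{kl}(h^y)=\gamma_1(h^y)$. Hence $\beta_{lk}(y)$ is a positive multiple of

$$\frac{p_1+q_1y}{1+ry},$$

which is strictly decreasing in $y$.

Every term in (8) is thus nonpositive. The term for the active pair $(1,1)$ is negative, which is a contradiction. *Q.E.D.*
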